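# Optimal dimension for preserving principal angles by arbitrary maps, and a gap between real and complex lines

Claude

*Autonomous unpublished manuscript*

This paper determines, up to universal constants, the dimension needed to preserve the squared sines of the principal angles in a finite family of $d$-dimensional subspaces, when any map may be used, linear or not.

Let $\theta_1\le\dots\le\theta_d$ be the principal angles between two such subspaces, and $\psi_1\le\dots\le\psi_d$ those between their images in $\mathbb R^n$. Jiao, Shen, Li and Gu [1] show that a Gaussian random projection satisfies

$$\left|\sin^2\psi_k-\Big(1-\frac dn\Big)\sin^2\theta_k\right|\le\varepsilon\sin^2\theta_k \tag{1}$$

with high probability once $n\ge c_1(\varepsilon)d$. By [2], one can take $c_1=O(\varepsilon^{-2})$. The guaranteed error, of order $\sqrt{d/n}$, is thus much larger than the correction $d/n$ in the estimate. We ask whether a better map, chosen with knowledge of the subspaces, can reduce the error to the size of the correction. For real lines repeated with large multiplicity, it can. For suitable families of complex lines, it cannot.

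**Definition 1.** (Embedding and Error) An embedding of a set of $d$-dimensional subspaces $\mathcal X_i$ into $\mathbb R^n$ is an arbitrary assignment of $d$-dimensional subspaces $\mathcal Y_i\subset\mathbb R^n$. Its *$\ell_p$ error* is the largest value, over all pairs, of
$$\Big(\frac1d\sum_{k=1}^d|\sin^2\psi_k-\sin^2\theta_k|^p\Big)^{1/p},$$
with a maximum over $k$ when $p=\infty$. It has *relative error* at most $\varepsilon$ if $|\sin^2\psi_k-\sin^2\theta_k|\le\varepsilon\sin^2\theta_k$ for all pairs and all $k$.

The relative error bounds every $\ell_p$ error. Throughout, $c$ and $C$ denote positive universal constants, and the original ambient dimension is unrestricted.

**Theorem 1.** Let $L\ge2$, $d\ge1$, $0<\varepsilon\le1/2$, and
$$n_0:=\min\left\{Ld,\ \frac{d+\log(2+\varepsilon^2L)}{\varepsilon^2}\right\}.$$
Every family of at most $L$ subspaces of dimension $d$ has an embedding with relative error at most $\varepsilon$ and $n\le Cn_0$, induced by a linear map. For some such family, every embedding with $\ell_\infty$ error at most $\varepsilon$ has $n\ge cn_0$.

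**Corollary 1.** For $n\ge Cd$, there is a family of at most $Cn/d$ subspaces of dimension $d$ on which no embedding into $\mathbb R^n$ satisfies (1) for all pairs and all $k$, unless $\varepsilon\ge c\sqrt{d/n}$.

To locate the obstruction, we repeat every angle many times.

**Definition 2.** (Compression Ratio) Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. Regard an $r$-dimensional subspace $\mathcal X\subset\mathbb F^N$ as a real subspace. We call $\mathcal X\otimes\mathbb R^D$, of real dimension $d$, its copy with multiplicity $D$. For a finite family of such subspaces, take the infimum of $n/d$ over all $D$ and all embeddings of the copies with $\ell_p$ error at most $\varepsilon$. The supremum of this number over all finite families is $\kappa_p(\mathbb F,r,\varepsilon)$.

**Theorem 2.** For $r\ge1$, $1\le p\le\infty$ and $0<\varepsilon\le1/2$, up to universal constant factors,

$$\kappa_p(\mathbb F,r,\varepsilon)\asymp\begin{cases}\varepsilon^{-1},&(\mathbb F,r)=(\mathbb R,1),\\ \varepsilon^{-\min\{p,2\}},&\text{otherwise.}\end{cases}\tag{2}$$

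The lower bounds hold at every multiplicity, while the upper bounds use a large one. With multiplicity, a pair of complex lines is congruent to a pair of real lines. So the gap in (2) cannot be detected one pair at a time.

The best earlier upper bound we know for subspaces is $O(\varepsilon^{-2}(d+\log L))$ [2]; see also [3]. For points, Larsen and Nelson [4] and Alon and Klartag [5] proved the optimal lower bound, and Jain [6] matched it. The upper bound in Theorem 1 follows readily from [6], and the logarithmic lower bound adapts [4, 5].

The main new ingredients are the lower bound $d/\varepsilon^2$ and the two embeddings that beat it. If error is measured in the angles themselves, $d/\varepsilon^2$ follows at once from the Welch–simplex bound [7, 8] for orthogonal subspaces. On the scale of (1), that argument gives only $d/\varepsilon$, and by Theorem 2 no family of real lines with large multiplicity gives more. Our argument is an approximate, finite relative of Molnár's rigidity theorem for angle-preserving maps [9]. Approximate rigidity was used for dimension lower bounds in the nuclear norm in [10]. The use of anticommuting matrices to build isoclinic subspaces is classical [11].

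## 1 Notation

$\mathcal C(A)$ is the column space of $A$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix $M$ with $d$ columns and singular values $\sigma_k$, put $\|M\|_q:=(\frac1d\sum_{k=1}^d\sigma_k^q)^{1/q}$. A *frame* is a matrix with $d$ orthonormal columns. The frames $E_0,E_*,E_1,\dots,E_m$ are fixed and mutually orthogonal coordinate frames.

The unit sphere of $\mathbb R^e$ has an $\eta$-net of size at most $(1+2/\eta)^e$. The norm of a $\nu$-linear form is at most $(1-\nu\eta)^{-1}$ times its maximum on such nets, if $\nu\eta<1$. The same holds for a quadratic form with $\nu=2$. As in [1], we use the min–max formula

$$\sin\theta_k=\min_{\substack{\mathcal S\subset\mathcal X_1\\ \dim\mathcal S=k}}\ \max_{0\ne x\in\mathcal S}\frac{\operatorname{dist}(x,\mathcal X_2)}{\|x\|}.\tag{3}$$

For frames $Z_1,\dots,Z_m$ in $\mathbb R^n$, the matrix $S:=\frac1m\sum_iZ_iZ_i^{\rm T}$ has trace $d$. The Cauchy–Schwarz inequality gives the simplex bound

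$$\frac dn\le s^2,\qquad s^2:=\frac1d\|S\|_F^2=\frac1{m^2}\sum_{i,j}\|Z_i^{\rm T}Z_j\|_2^2.\tag{4}$$

## 2 Main body of the proofs of Theorems 1 and 2

The lower bound comes from orthogonal $d\times d$ matrices $R_0=I,R_1,R_2,R_3$ satisfying

$$R_0^2+R_1^2+R_2^2+R_3^2=0.\tag{5}$$

For $d=2$, take $(I,I,J,J)$, where $J$ is the quarter turn, that is, multiplication by $\mathrm i$. For $d=3$, take $I$ and the quarter turns about the three axes. Direct sums cover every $d\ge2$. Among the cases of Theorem 2, only real lines admit no solution of (5).

We reduce both theorems to four lemmas, whose proofs are postponed.

**Lemma 1.** (Lower Bound in $d$) Let $m\ge4$, and fix a solution of (5) if $d\ge2$. There is a family of at most $101m$ subspaces of dimension $d$ such that every embedding with $\ell_2$ error at most $\varepsilon$ satisfies

$$\frac dn\le C\Big(\frac1m+\varepsilon^2\Big).\tag{6}$$

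Each member is the column space of a block column whose blocks are fixed real polynomials in the $R_a$.

**Lemma 2.** (Lower Bound in $L$) There is a universal $\varepsilon_0\in(0,1/2]$ with the following property. If $\varepsilon\le\varepsilon_0$, $\varepsilon^2L\ge16$ and $d\ge1$, then some family of at most $L$ subspaces of dimension $d$ requires $n\ge c\varepsilon^{-2}\log(\varepsilon^2L)$ for $\ell_\infty$ error at most $\varepsilon$.

**Lemma 3.** (Real Lines) Let $N\ge16$, $0<\varepsilon\le1/2$ and $d\ge(2N)^{\lceil1/\varepsilon\rceil}$. There is a linear map $\mathbb R^N\otimes\mathbb R^d\to\mathbb R^n$, with $n\le Cd/\varepsilon$, that embeds all the subspaces $x\otimes\mathbb R^d$, $x\neq0$, simultaneously with relative error at most $\varepsilon$.

**Lemma 4.** (Average Error) Let $0<\delta\le1/4$. For every finite family of $r$-dimensional real subspaces, there is a multiplicity at which it has an embedding with $n\le d/\delta$ and $\ell_1$ error at most $4\delta$.

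We also need the following result.

**Lemma 5.** [6, Theorem 1.2] For unit vectors $u_1,\dots,u_Q\in\mathbb R^{2e}$, there is a positive semidefinite matrix $M$ of rank at most $e$ such that $|u_l^{\rm T}Mu_l-1|\le C\sqrt{e^{-1}\log(2+Q/e^2)}$ for all $l$.

### 2.1 Proof of Theorem 1

For the upper bound, dimension $Ld$ is achieved by passing to the span. To get the other term, take $1/4$-nets of the unit spheres of all the sums $\mathcal X_i+\mathcal X_j$. They contain $Q\le L^29^{2d}$ vectors in total. Set $n=\lceil C_0\varepsilon^{-2}(d+\log(2+\varepsilon^2L))\rceil$ with $C_0$ large.

As in [6], regard the ambient dimension as $n$ times a power of two, and halve it repeatedly using Lemma 5. The relative errors in the squared norms sum to at most $C\sqrt{n^{-1}\log(2+Q/n^2)}$. Since $Q/n^2\le9^{2d}(\varepsilon^2L)^2$, this is at most $C\varepsilon/\sqrt{C_0}$.

For large $C_0$, the resulting linear map therefore preserves squared norms within a factor $1\pm\varepsilon/8$ on the nets, and within $1\pm\varepsilon/4$ on every $\mathcal X_i+\mathcal X_j$. By (3), its relative error is at most $\varepsilon$.

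For the lower bound, note that $n\ge d$ always. If $\varepsilon>\varepsilon_0$, then $n_0\le C(d+\log L)$. Take $L$ orthogonal subspaces and pick one unit vector from each image. These vectors have pairwise inner products at most $1/\sqrt2$, so a volume comparison gives $n\ge c\log L$.

Now let $\varepsilon\le\varepsilon_0$. Lemma 1 with $m=\lfloor L/101\rfloor$ gives $n\ge cd\min\{L,\varepsilon^{-2}\}$; when $L<404$, use $n\ge d$ instead. This suffices if $\varepsilon^2L<16$. Otherwise, use whichever of Lemmas 1 and 2 gives the larger bound. □

### 2.2 Proof of Corollary 1

Inequality (1) bounds the $\ell_2$ error by $\varepsilon+d/n$. Taking $m$ to be a large constant multiple of $n/d$ in (6) gives $\varepsilon+d/n\ge c\sqrt{d/n}$. The term $d/n$ is absorbed when $n\ge Cd$. □

### 2.3 Proof of Theorem 2

For real lines, the upper bound is Lemma 3. For the lower bound, take $m$ orthogonal lines. Their $\ell_1$ error is at most $\varepsilon$, so (4) gives $d/n\le1/m+\varepsilon$. Let $m\to\infty$.

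In the other cases, (5) has a solution in $r\times r$ matrices over $\mathbb F$. Tensor its real form with $I_D$. The family in Lemma 1 then consists of the copies with multiplicity $D$ of a fixed family of $r$-dimensional $\mathbb F$-subspaces. Each individual error is at most $1$, so $\ell_p$ error $\varepsilon$ implies $\ell_2$ error at most $\varepsilon^{\min\{p,2\}/2}$. Letting $m\to\infty$ in (6) proves the lower bound.

For $p\ge2$, the upper bound is Theorem 1 with $D\ge\log(2+L)$. For $p<2$, apply Lemma 4 with $\delta=\varepsilon^p/4$, and use that the $p$th power of the $\ell_p$ error is at most the $\ell_1$ error. □

The multiplicity needed for $L$ real lines is polylogarithmic in $L$ when $\varepsilon$ is fixed. Indeed, Theorem 1 with $d=1$ first reduces $N$ to $O(\varepsilon^{-2}\log L)$.

## 3 Proof of Lemma 1

The idea is as follows. The cross Gram matrix $G$ of the images of two orthogonal subspaces may have size $\sqrt\varepsilon$. Neighbouring angles detect only $G+G^{\rm T}$ to first order, so a skew $G$ goes unnoticed. In the presence of a complex structure $J$, the matrix $G+J^{\rm T}GJ$ must also have size $\varepsilon$. These sums again form a Gram matrix, to which the simplex bound applies.

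### 3.1 Reduction to Frames

Fix $p\in\{2,\infty\}$. For $\alpha\in\{1,\frac12,\frac14\}$, write $M=O(\varepsilon^\alpha)$ if $\|M\|_{p/\alpha}\le C\varepsilon^\alpha$. Every matrix to which this notation is applied has operator norm at most $C$. We use the following rules.

- Multiplying by a bounded matrix preserves $O(\varepsilon^\alpha)$.
- $O(\varepsilon)$ implies $O(\sqrt\varepsilon)$, since $\|M\|_{2p}^2\le\|M\|\,\|M\|_p$.
- For $\alpha\le\frac12$, if $M,M'=O(\varepsilon^\alpha)$, then $M^{\rm T}M'=O(\varepsilon^{2\alpha})$ by Hölder's inequality. Conversely, $M^{\rm T}M=O(\varepsilon^{2\alpha})$ implies $M=O(\varepsilon^\alpha)$.
- If a sum of positive semidefinite matrices is $O(\varepsilon)$, so is each term.

Consider an embedding with $\ell_p$ error at most $\varepsilon$. If all principal angles between two members equal $\theta$, then any orthonormal bases $V,V'$ of their images satisfy

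$$(V^{\rm T}V')^{\rm T}(V^{\rm T}V')=\cos^2\theta\,I+O(\varepsilon).\tag{7}$$

In particular, $V^{\rm T}V'=O(\sqrt\varepsilon)$ when the two members are orthogonal.

For a finite set $\mathcal F$ of frames orthogonal to $E_0$, let $\mathfrak X(\mathcal F)$ consist of
$$\mathcal C(E_0)\quad\text{and}\quad\mathcal C(A),\ \mathcal C(E_0+A),\ \mathcal C(E_0-A)\quad(A\in\mathcal F).$$
This family has at most $3|\mathcal F|+1$ members.

**Lemma 6.** (Approximate Linearity) Given an embedding of $\mathfrak X(\mathcal F)$ with $\ell_p$ error at most $\varepsilon$, there are, for each $A\in\mathcal F$, an orthonormal basis $Z_A$ of the image of $\mathcal C(A)$ and an $n\times d$ matrix $W_A$ with $\|W_A\|\le3$ such that

$$W_A=Z_A+O(\sqrt\varepsilon),\tag{8}$$

$$W_A^{\rm T}W_B+W_B^{\rm T}W_A=2tI+O(\varepsilon)\quad\text{whenever }A^{\rm T}B=tI,\ |t|\le\tfrac34.\tag{9}$$

Moreover, if $\nu\in\{2,4\}$, the frames $A_1,\dots,A_\nu\in\mathcal F$ are mutually orthogonal, and $A=\nu^{-1/2}\sum_lA_l\in\mathcal F$, then

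$$Z_A=\nu^{-1/2}\sum_lZ_{A_l}+O(\sqrt\varepsilon).\tag{10}$$

The proof is given in Section 5. For the rest of this section, $p=2$.

### 3.2 Transfer of (5) to the Image

Let $d\ge2$. For $1\le i\le m$ and $0\le a,b\le3$, let $\mathcal F$ contain
$$E_*R_a,\qquad E_iR_bR_a,\qquad(E_iR_b+E_*)R_a/\sqrt2,$$
together with the two frames
$$H:=\frac12\sum_{a=0}^3E_{a+1},\qquad H':=\frac12\sum_{a=0}^3E_{a+1}R_a^2.$$
Then $\mathfrak X(\mathcal F)$ has at most $3(32m+6)+1\le101m$ members, all of the stated form.

Since $\mathcal C(E_*R_a)=\mathcal C(E_*)$, we have $Z_{E_*R_a}=Z_{E_*}T_a$ for orthogonal matrices $T_a$, with $T_0=I$. We claim that the same matrices work for every $A=E_iR_b$:

$$Z_{AR_a}=Z_AT_a+O(\sqrt\varepsilon).\tag{11}$$

Put $B=(A+E_*)/\sqrt2$, and write $Z_{AR_a}=Z_AT'$ and $Z_{BR_a}=Z_BT''$ with $T',T''$ orthogonal. Applying (10) to $BR_a$ and to $B$ gives
$$Z_AT'+Z_{E_*}T_a=(Z_A+Z_{E_*})T''+O(\sqrt\varepsilon).$$
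Multiply on the left by $Z_A^{\rm T}$, and separately by $Z_{E_*}^{\rm T}$. Since $Z_A^{\rm T}Z_{E_*}=O(\sqrt\varepsilon)$, both $T'$ and $T_a$ equal $T''+O(\sqrt\varepsilon)$. This proves (11).

Write $Z_i:=Z_{E_i}$ and $G_{ij}:=Z_i^{\rm T}Z_j$, so that $G_{ij}=O(\sqrt\varepsilon)$ for $i\ne j$. Using (11) twice gives $Z_{E_iR_a^2}=Z_iT_a^2+O(\sqrt\varepsilon)$. Hence, by (10),
$$Z_H^{\rm T}Z_{H'}=\frac14\sum_aT_a^2+O(\sqrt\varepsilon).$$
On the other hand, $H^{\rm T}H'=0$ by (5), so the left side is $O(\sqrt\varepsilon)$. Therefore

$$\sum_{a=0}^3T_a^2=O(\sqrt\varepsilon).\tag{12}$$

### 3.3 Proof of (6)

By (8) and (11), $W_{E_iR_a}=Z_iT_a+\Xi_{i,a}$ with $\Xi_{i,a}=O(\sqrt\varepsilon)$. For $i\ne j$, define
$$\eta_{ij}:=\varepsilon+\sum_a\big(\|Z_i^{\rm T}\Xi_{j,a}\|_2+\|Z_j^{\rm T}\Xi_{i,a}\|_2\big).$$
Apply (9) to $E_i$ and $E_jR_a$ with $t=0$, and expand. Since $\Xi_{i,0}^{\rm T}\Xi_{j,a}=O(\varepsilon)$, we obtain

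$$\|G_{ij}T_a+T_a^{\rm T}G_{ij}^{\rm T}\|_2\le C\eta_{ij}.\tag{13}$$

The case $a=0$ says that $G_{ij}$ is skew up to $C\eta_{ij}$. Substituting this back gives $\|G_{ij}T_a-T_a^{\rm T}G_{ij}\|_2\le C\eta_{ij}$. Multiply on the right by $T_a$ and sum over $a$. By (12), $G_{ij}\sum_aT_a^2=O(\varepsilon)$, so

$$M_{ij}:=\sum_aT_a^{\rm T}G_{ij}T_a\quad\text{satisfies}\quad\|M_{ij}\|_2\le C\eta_{ij}\qquad(i\ne j).\tag{14}$$

On the diagonal, $M_{ii}=4I$.

The block matrix $\mathbf G=(G_{ij})$ is positive semidefinite. The block matrix $\mathbf M=(M_{ij})$ is a sum of four orthogonal conjugates of $\mathbf G$, one of which is $\mathbf G$ itself. Thus $0\preceq\mathbf G\preceq\mathbf M$, and $\|\mathbf G\|_F\le\|\mathbf M\|_F$. With $S$ and $s$ as in (4), this yields

$$s^2\le\frac{16}m+\frac C{m^2}\sum_{i\ne j}\eta_{ij}^2.\tag{15}$$

An individual $\eta_{ij}$ might be as large as $\sqrt\varepsilon$, but the average is smaller. For each $\Xi=\Xi_{j,a}$,
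$$\frac1m\sum_i\|Z_i^{\rm T}\Xi\|_2^2=\frac1d\operatorname{tr}(S\,\Xi\Xi^{\rm T})\le\frac1d\|S\|_F\|\Xi\Xi^{\rm T}\|_F=s\|\Xi\|_4^2\le Cs\varepsilon.$$
So (15) gives $s^2\le16/m+C\varepsilon^2+Cs\varepsilon$, and hence $s^2\le C(1/m+\varepsilon^2)$. Now (4) proves (6).

For $d=1$, take $\mathcal F=\{E_1,\dots,E_m\}$ and use only $a=0$. Then (13) already says $|G_{ij}|\le C\eta_{ij}$. Thus (15) holds, and the rest is unchanged. □

## 4 Proof of Lemma 2

After Lemma 6, this is a problem about vectors. We use the point sets of [4] and the randomized rounding of [5].

Let $k=\lfloor c_0\varepsilon^{-2}\rfloor$, where $c_0\le1/7$ is a small constant, and choose $\varepsilon_0$ so that $k\ge2$. Let $m=\lfloor(L-1)/6\rfloor\ge L/7$. Then $m/k\ge\varepsilon^2L\ge16$. Put $\lambda=\log(m/k)$.

For any $k$-element sets $\Omega_1,\dots,\Omega_m\subset\{1,\dots,m\}$, let $\mathcal F$ consist of the $E_i$ and the frames $B_j=k^{-1/2}\sum_{i\in\Omega_j}E_i$. The family $\mathfrak X(\mathcal F)$ has at most $L$ members. Suppose that for every choice of the sets it embeds into $\mathbb R^n$ with $\ell_\infty$ error at most $\varepsilon$, where $n\le\gamma k\lambda$ and $\gamma\le1$ is a small constant.

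Apply Lemma 6 with $p=\infty$, and let $u_i,w_j$ be the first columns of $W_{E_i},W_{B_j}$. These vectors have norm at most $3$. By (9), if $c_0$ is small,
$$\big|\langle u_i,w_j\rangle-k^{-1/2}\mathbf 1_{i\in\Omega_j}\big|\le C\varepsilon\le\frac1{4\sqrt k}.$$

Round every coordinate, independently and without bias, to an adjacent multiple of $h=1/(32\sqrt{k\lambda})$. The rounded vectors $\tilde u_i,\tilde w_j$ have norm at most $4$. Apply Hoeffding's inequality to $\langle\tilde u_i-u_i,w_j\rangle$ and, conditionally on $\tilde u_i$, to $\langle\tilde u_i,\tilde w_j-w_j\rangle$. This shows that a given inner product moves by $1/(4\sqrt k)$ or more with probability at most
$$4\exp\Big(-\frac1{512kh^2}\Big)=4\mathrm e^{-2\lambda}=\frac{4k^2}{m^2}.$$
Hence, for some rounding, comparing $\langle\tilde u_i,\tilde w_j\rangle$ with $1/(2\sqrt k)$ decides whether $i\in\Omega_j$ for all but at most $4k^2$ pairs $(i,j)$.

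The sets $\Omega_j$ are therefore determined by $2m$ lattice points and the set of wrongly decided pairs. By volume, each lattice point has at most $(Ck\lambda/n)^{n/2}$ possible values, which is at most $\mathrm e^{k\lambda/8}$ for small $\gamma$. The set of wrong pairs has at most
$$\Big(\frac{\mathrm em^2}{4k^2}\Big)^{4k^2}\le\mathrm e^{8k^2\lambda}\le\mathrm e^{mk\lambda/2}$$
possible values. This allows at most $\mathrm e^{3mk\lambda/4}$ choices of the sets, whereas there are $\binom mk^m\ge\mathrm e^{mk\lambda}$. So some choice requires $n>\gamma k\lambda\ge c\varepsilon^{-2}\log(\varepsilon^2L)$. □

## 5 Proof of Lemma 6

Let $V_0$ be an orthonormal basis of the image of $\mathcal C(E_0)$. For each $A\in\mathcal F\cup(-\mathcal F)$, the polar decomposition provides orthonormal bases $V_A$ and $Z_A$ of the images of $\mathcal C(E_0+A)$ and $\mathcal C(A)$ with $V_0^{\rm T}V_A\succeq0$ and $Z_A^{\rm T}V_A\succeq0$.

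In both pairs, all the original angles are $\pi/4$. By (7), both products equal $I/\sqrt2+O(\varepsilon)$. Define $W_A:=\sqrt2V_A-V_0$. Then
$$\|W_A\|\le3,\qquad V_0^{\rm T}W_A=O(\varepsilon),\qquad W_A^{\rm T}W_A=I+O(\varepsilon),$$
and so $2V_A^{\rm T}V_B=I+W_A^{\rm T}W_B+O(\varepsilon)$.

If $A^{\rm T}B=tI$, all angles between $\mathcal C(E_0+A)$ and $\mathcal C(E_0+B)$ have cosine $(1+t)/2$. Thus (7) gives

$$(I+W_A^{\rm T}W_B)^{\rm T}(I+W_A^{\rm T}W_B)=(1+t)^2I+O(\varepsilon).\tag{16}$$

### 5.1 Proof of (8)

Put $\Delta_A:=W_A-Z_A$ and $F_A:=V_0^{\rm T}Z_A$. By (7), $F_A=O(\sqrt\varepsilon)$. Since $Z_A^{\rm T}W_A=I-F_A^{\rm T}+O(\varepsilon)$, we have

$$Z_A^{\rm T}\Delta_A=O(\sqrt\varepsilon),\qquad\Delta_A^{\rm T}\Delta_A=F_A+F_A^{\rm T}+O(\varepsilon).\tag{17}$$

This gives $\Delta_A=O(\varepsilon^{1/4})$, which we now improve by comparing $A$ with $-A$.

The frames $Z_A$ and $Z_{-A}$ span the same space, so $Z_{-A}=Z_AQ$ with $Q$ orthogonal. By (17),
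$$W_A^{\rm T}W_{-A}=Q+QZ_{-A}^{\rm T}\Delta_{-A}+\Delta_A^{\rm T}Z_AQ+\Delta_A^{\rm T}\Delta_{-A}=Q+O(\sqrt\varepsilon).$$
By (16) with $t=-1$, the left side is $-I+O(\sqrt\varepsilon)$. Thus $I+Q=O(\sqrt\varepsilon)$, and
$$F_A+F_{-A}=F_A(I+Q)=O(\varepsilon).$$
Adding the second relation in (17) for $A$ and for $-A$ gives $\Delta_A^{\rm T}\Delta_A+\Delta_{-A}^{\rm T}\Delta_{-A}=O(\varepsilon)$. Hence $\Delta_{\pm A}=O(\sqrt\varepsilon)$, which is (8). It also follows that

$$W_A+W_{-A}=Z_A(I+Q)+\Delta_A+\Delta_{-A}=O(\sqrt\varepsilon).\tag{18}$$

### 5.2 Proof of (9) and (10)

Suppose $A^{\rm T}B=tI$ with $|t|\le3/4$. For signs $\sigma,\tau$, put $K_{\sigma\tau}:=W_{\sigma A}^{\rm T}W_{\tau B}-\sigma\tau tI$. Expanding (16) gives

$$K_{\sigma\tau}+K_{\sigma\tau}^{\rm T}+\frac{K_{\sigma\tau}^{\rm T}K_{\sigma\tau}}{1+\sigma\tau t}=O(\varepsilon).\tag{19}$$

By (18),
$$\sum_{\sigma,\tau}K_{\sigma\tau}=(W_A+W_{-A})^{\rm T}(W_B+W_{-B})=O(\varepsilon).$$
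Summing (19) over the four sign choices shows that the four positive semidefinite terms have sum $O(\varepsilon)$. So each of them is $O(\varepsilon)$. Then (19) with $\sigma=\tau=1$ gives (9).

For (10), let $M=W_A-\nu^{-1/2}\sum_lW_{A_l}$. Expand $M^{\rm T}M$ and use (9) with $t=\nu^{-1/2}$ and $t=0$. The result is $I-2I+I+O(\varepsilon)$. Hence $M=O(\sqrt\varepsilon)$, and (8) completes the proof. □

## 6 Proof of Lemma 3

We construct symmetric matrices $\Gamma(x)$, linear in $x$, that nearly satisfy the Clifford relation $\Gamma(x)^2=\|x\|^2I$. We then restrict them to a random $d$-dimensional subspace.

### 6.1 Useful Facts

Both facts below can be found in [12].

An $a\times b$ matrix of independent standard Gaussian entries, $a\ge b$, has smallest singular value at least $\sqrt a-\sqrt b-t$ with probability at least $1-2\mathrm e^{-t^2/2}$.

For a standard Gaussian vector $g$ and a traceless matrix $M$, the Hanson–Wright inequality gives

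$$|g^{\rm T}Mg|\le C(\|M\|_F\sqrt t+\|M\|t)\tag{20}$$

with probability at least $1-2\mathrm e^{-t}$.

### 6.2 Construction of $\Gamma$

First we find $N\times N$ matrices $K(x)$, linear in $x\in\mathbb R^N$, with

$$\|K(x)\|_F^2=N\|x\|^2,\qquad\|K(x)\|\le32\|x\|.\tag{21}$$

Take $K(x)=\sum_ix_iK_i$, where the $K_i$ have independent Gaussian entries of variance $1/N$. A union bound over $1/4$-nets for $u^{\rm T}K(x)v$ shows that $\|K(x)\|\le16\|x\|$ for all $x$, except with probability $9^{3N}\cdot2\mathrm e^{-8N}$. The singular value bound shows that $\|K(x)\|_F\ge\sqrt N\|x\|/2$ for all $x$, except with probability $2\mathrm e^{-8}$. Both hold for some outcome, and a linear change of $x$ of norm at most $2$ gives (21).

Put $\mu=\lceil1/\varepsilon\rceil$, and use the Jordan–Wigner construction
$$\tilde K(x):=\begin{pmatrix}0&K(x)\\K(x)^{\rm T}&0\end{pmatrix},\qquad\Sigma:=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
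$$\Gamma(x):=\frac1{\sqrt\mu}\sum_{l=1}^\mu\Sigma^{\otimes(l-1)}\otimes\tilde K(x)\otimes I^{\otimes(\mu-l)}.$$
Let $n$ be the least multiple of $(2N)^\mu$ that is at least $C_0d/\varepsilon$, with $C_0$ large. Then $n\le(C_0+1)d/\varepsilon$. Repeat $\Gamma(x)$ block diagonally so that it has size $n$.

The $\mu$ summands anticommute. Therefore $\Gamma(x)^2$ is the average of $\mu$ copies of $\tilde K(x)^2$ acting on different tensor factors. For unit $x$, its eigenvalue distribution is that of an average of $\mu$ independent variables in $[0,32^2]$, each of mean $1$.

It follows by polarization that the bilinear matrix $\Lambda(x,y):=\Gamma(x)\Gamma(y)-\langle x,y\rangle I$ is traceless. Its symmetrization is
$$\Lambda_s(x,y)=\tfrac14\big(\Lambda(x+y,x+y)-\Lambda(x-y,x-y)\big).$$
For unit $x,y$, both have operator norm at most $C$, and

$$\|\Lambda(x,y)\|_F\le C\sqrt n,\qquad\|\Lambda_s(x,y)\|_F\le C\sqrt{n/\mu}.\tag{22}$$

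### 6.3 Random Restriction

Let $U$ be an $n\times d$ matrix with independent Gaussian entries of variance $1/n$. For unit $u,v$, the quantity $u^{\rm T}U^{\rm T}\Lambda(x,y)Uv$ is a Gaussian quadratic form with traceless matrix $n^{-1}\Lambda(x,y)\otimes uv^{\rm T}$. The same is true for $\Lambda_s$.

Apply (20) with $t=12d$ on $1/8$-nets for $x,y,u,v$. Since $N\le d$, there are at most $17^{4d}$ quadruples. By (22), with probability at least $3/4$, all unit $x,y$ satisfy

$$\|U^{\rm T}\Lambda(x,y)U\|\le C\sqrt{\frac dn},\qquad\|U^{\rm T}\Lambda(x,x)U\|\le C\delta,\qquad\delta:=\sqrt{\frac d{n\mu}}+\frac dn.\tag{23}$$

Also $U^{\rm T}U\succeq I/4$ with probability at least $3/4$. Fix an outcome with both properties and replace $U$ by $U(U^{\rm T}U)^{-1/2}$. This changes only the constants in (23). Note that $\delta\le2\varepsilon/\sqrt{C_0}$.

Map $x\otimes v$ to $B_xv$, where $B_x:=\Gamma(x)U$. For orthonormal $x,y$, (23) reads
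$$\|B_x^{\rm T}B_x-I\|\le C\delta,\qquad\|B_x^{\rm T}B_y\|^2\le Cd/n\le C\delta.$$
In particular, $B_x$ has rank $d$. Let $P_x$ be the orthogonal projection onto $\mathcal C(B_x)$. Then $\|P_xB_y\|^2\le C\delta$.

Any two lines at angle $\theta$ are spanned by $x$ and $z=x\cos\theta+y\sin\theta$ for some orthonormal $x,y$. For every unit $v$,
$$\frac{\operatorname{dist}(B_zv,\mathcal C(B_x))^2}{\|B_zv\|^2}=\sin^2\theta\,\frac{\|B_yv\|^2-\|P_xB_yv\|^2}{\|B_zv\|^2}.$$
The last fraction lies within $C\delta$ of $1$. By (3), the relative error is at most $C\delta$, which is at most $\varepsilon$ for large $C_0$. □

## 7 Proof of Lemma 4

Let $\mathcal X_i\subset\mathbb R^N$, $j=\lfloor\delta N/r\rfloor$ and $D=\binom Nj$. Identify $\mathbb R^D$ with the exterior power $\bigwedge^j\mathbb R^N$, and consider the map $x\otimes\omega\mapsto x\wedge\omega$. Its target has dimension
$$\binom N{j+1}=D\,\frac{N-j}{j+1}\le\frac{rD}\delta=\frac d\delta.$$
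Place the target in $\mathbb R^n$ with $n=\lfloor d/\delta\rfloor$. Let $\mathcal Y_i$ be any $d$-dimensional subspace containing the image of $\mathcal X_i\otimes\mathbb R^D$.

Fix a pair, and let $\mathcal S=\mathcal X_i+\mathcal X_{i'}$. The map is an isometry on $\mathcal S\otimes\bigwedge^j\mathcal S^\perp$. A random $j$-subset of $\{1,\dots,N\}$ meets a given set of at most $2r$ elements with probability at most $2rj/N\le2\delta$. Hence $\dim\bigwedge^j\mathcal S^\perp\ge(1-2\delta)D$.

Take orthonormal bases of $\mathcal X_i\otimes\bigwedge^j\mathcal S^\perp$ and $\mathcal X_{i'}\otimes\bigwedge^j\mathcal S^\perp$. Extend them to bases of the original pair, and extend their images to bases of $\mathcal Y_i$ and $\mathcal Y_{i'}$. The two resulting $d\times d$ cross Gram matrices agree outside at most $2\delta d$ rows and $2\delta d$ columns. Their difference has rank at most $4\delta d$.

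By interlacing, the numbers of singular values above any threshold differ by at most $4\delta d$. Therefore
$$\sum_k|\cos^2\psi_k-\cos^2\theta_k|=\int_0^1\big|\#\{k:\cos^2\psi_k>t\}-\#\{k:\cos^2\theta_k>t\}\big|\,dt\le4\delta d.\qquad\square$$
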